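\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{When Is the Maximizer of the Likelihood a Limit of Bayes Rules?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evans and Jang showed that a unique, well-separated maximizer of the integrated likelihood is a limit of Bayes rules for losses built from the prior. We remove both uniqueness and separation. On any $\sigma$-compact metric space, one sequence of bounded prior-based losses works for every H\"{o}lder likelihood that attains its maximum. For nonatomic priors we determine exactly which spaces and smoothness classes admit such a sequence. When the losses may be tuned to the model, convergence holds for almost all data at which a finite essential maximum is attained, with no continuity assumption and on any complete separable metric space.
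\end{abstract}

\section{Introduction}

Consider a dominated model for data $x$, a proper prior on its parameter $\theta$, and a quantity of interest $\psi=\Psi(\theta)$ with values in a space also denoted by $\Psi$. Write $\Pi$ and $\Pi(\cdot\,|\,x)$ for the prior and posterior of $\psi$. Let $m(x\,|\,\psi)$, assumed jointly measurable, be the likelihood after the nuisance parameters are integrated out with their conditional prior, and let $m$ be the density of the prior predictive $M$. For $0<m(x)<\infty$, the \textit{relative belief ratio}
\[
RB(\psi\,|\,x)=m(x\,|\,\psi)/m(x)
\]
is the density of $\Pi(\cdot\,|\,x)$ with respect to $\Pi$. A maximizer of it is a \textit{least relative surprise estimate} (LRSE), see Evans (1997). For $\psi=\theta$ this is the MLE.

Evans and Jang (2011) gave this estimator a decision-theoretic basis. They partition an open set $\Psi\subset R^{k}$ into small cells $B_{\lambda}(\psi)$ and charge
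\begin{equation}
\frac{I(a\notin B_{\lambda}(\psi))}{\max(\eta,\Pi(B_{\lambda}(\psi)))} \label{ej}
\end{equation}
for the action $a$ when $\psi$ is true. Their main result, Theorem 6, which appears again in Evans and Jang (2024), says that Bayes rules converge to the LRSE as $\lambda\to0$ for a suitable $\eta=\eta(\lambda)$. It assumes a positive continuous prior density and a unique maximizer. It also assumes separation: outside any ball about the maximizer, the supremum of $RB$ is strictly below the maximum. In the proof, $\eta(\lambda)$ is taken smaller than the prior mass of the cell containing the LRSE, so the losses depend on the observed $x$.

There are parallel results for the posterior mode, or MAP estimate. Heinrich (2014) showed that no single loss yields the mode over a rich class of densities. Limits of small-ball losses do yield it for continuous unimodal densities, see Gneiting (2011) and Dimitriadis, Patton and Schmidt (2019). Bassett and Deride (2019) showed that these losses can fail for a continuous density with a unique mode. They also proved that cluster points of the Bayes rules exist and are modes when some upper level set is bounded with nonempty interior. Klebanov, Lambley and Sullivan (2023) classify small-ball notions of mode on metric spaces.

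We ask when the mere existence of a maximizer is enough. Our losses are those in (\ref{ej}) multiplied by a factor that tends slowly to 1. The idea behind this factor, a penalty that vanishes more slowly than the approximation error, is the regularization method of Tikhonov (1966).

Section 2 gives one sequence of losses, free of the model and the data, that covers the Evans--Jang setting and also handles ties and unseparated maxima. Section 3 shows that the two conditions used for the latter, $\sigma$-compactness and a common modulus of continuity, are necessary whatever losses are used. Section 4 shows that both can be dropped if the model is fixed and a null set of data is ignored. Section 5 treats credible regions. The longer proofs are in the Appendix.

\section{Estimation from Tilted Loss Functions: One Sequence for All Models}

Throughout, $(\Psi,d)$ is a separable metric space that is complete or $\sigma$-compact, and $N(\psi,r)$ is an open ball. The prior $\Pi$ is any Borel probability measure. Replacing $\Psi$ by the support, we assume that nonempty open sets have positive mass. A Bayes rule minimizes the posterior risk at every $x$.

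Altering $RB(\cdot\,|\,x)$ on a $\Pi$-null set changes no Bayes rule, so we use a definition of the LRSE that ignores such sets. Let $s_{x}(A)$ be the $\Pi$-essential supremum of $RB(\cdot\,|\,x)$ on $A$, taken as 0 if $\Pi(A)=0$. Put $s_{x}=s_{x}(\Psi)\in[1,\infty]$ and
\[
\cM(x)=\{\psi:s_{x}(N(\psi,r))=s_{x}\text{ for all }r>0\}.
\]
This set is closed and we call its elements LRSEs. For continuous $RB(\cdot\,|\,x)$ it is the ordinary set of maximizers.

The losses have three ingredients. The first is a \textit{discretization}, meaning a sequence of countable Borel partitions of $\Psi$ into cells of positive prior mass and diameter at most $\lambda_{n}$, where $0<\lambda_{n}\to0$. Let $B_{n}(\psi)$ be the cell containing $\psi$. A discretization always exists. Take a maximal set $\{p_{i}\}$ with mutual distances at least $\lambda_{n}/2$, put $N(p_{i},\lambda_{n}/4)$ in the $i$th cell, and assign each remaining point to the first $p_{i}$ within $\lambda_{n}/2$ of it.

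The second is a \textit{ranking}. This is a function $g:\Psi\to[0,\infty]$ that is finite $\Pi$-a.e., is one-to-one where finite, and has $\{g\leq t\}$ compact for all $t<\infty$. Any $\sigma$-compact $S$ with $\Pi(S)=1$ equals $\{g<\infty\}$ for some ranking. Indeed, every nonempty compact metric space is a continuous image of the Cantor set $C$ (Kechris, 1995, Theorem 4.18). So there is a continuous map $\varphi$ from $T=\bigcup_{m\geq0}(C+2m)$ onto $S$, and we put
\begin{equation}
g(\psi)=\min\varphi^{-1}\{\psi\}\ \text{ on }S,\qquad g=\infty\ \text{ off }S. \label{rank}
\end{equation}
Then $\varphi(g(\psi))=\psi$ on $S$ and $\{g\leq t\}=\varphi(T\cap[0,t])$. Such an $S$ exists because finite Borel measures on complete separable spaces are tight. When $\Psi$ is $\sigma$-compact we always take $S=\Psi$.

The third is a threshold $\eta_{n}>0$. Call a cell of the $n$th partition \textit{heavy} if its prior mass is at least $\eta_{n}$. We require that
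\begin{itemize}
\item[(H1)] the heavy cells have total prior mass at least $1-1/n$;
\item[(H2)] every point of $\{g\leq n\}$ is within distance $\lambda_{n}$ of a heavy cell.
\end{itemize}
Both hold for all small $\eta_{n}$, the second because $\{g\leq n\}$ has a finite $\lambda_{n}$-net.

Now take positive sequences $\rho_{n}\to0$ and $\epsilon_{n}\to0$. Put $g_{n}(B)=\inf\{g(\psi):d(\psi,B)\leq\rho_{n}\}$, which is finite since every cell meets $S$. The \textit{tilted loss} is
\begin{equation}
L_{n}(\psi,a)=\frac{I(a\notin B_{n}(\psi))}{\max(\eta_{n},\Pi(B_{n}(\psi)))}\exp\{-\epsilon_{n}g_{n}(B_{n}(\psi))\}. \label{loss}
\end{equation}
It is bounded by $1/\eta_{n}$. The posterior risk of $a$ is
\begin{equation}
\sum_{B}u_{n}(B)-u_{n}(B_{n}(a)),\quad\text{where }u_{n}(B)=\frac{e^{-\epsilon_{n}g_{n}(B)}\,\Pi(B\,|\,x)}{\max(\eta_{n},\Pi(B))}. \label{risk}
\end{equation}
The $u_{n}(B)$ are nonnegative and summable, so the risk attains its infimum on every nonempty set of actions. Choosing a fixed representative of the first maximizing cell gives a measurable Bayes rule.

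A \textit{modulus} is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. A real function $f$ is \textit{$\omega$-smooth} if, for each $\psi_{0}$,
\[
|f(\psi)-f(\psi_{0})|=O(\omega(d(\psi,\psi_{0})))\quad\text{as }\psi\to\psi_{0}.
\]
The constant may depend on $\psi_{0}$. Locally Lipschitz functions are $\omega$-smooth for every $\omega$. The single modulus equal to $1/\log(1/t)$ on $(0,e^{-2}]$, and constant thereafter, covers all locally H\"{o}lder functions of all exponents.

\head{Theorem 1.} Fix a modulus $\omega$ and use the losses (\ref{loss}) with $\rho_{n}=\lambda_{n}$ and $\epsilon_{n}=\omega(\lambda_{n})^{1/2}$. The following hold for every model, every $x$ and every choice of Bayes rules $\delta_{n}$.
\begin{itemize}
\item[(i)] Every cluster point of $\delta_{n}(x)$ is an LRSE.
\item[(ii)] If some $\hat\psi$ satisfies $s_{x}(\Psi\setminus N(\hat\psi,r))<s_{x}$ for all $r>0$, then $\delta_{n}(x)\to\hat\psi$.
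\item[(iii)] If $\Psi$ is $\sigma$-compact and $RB(\cdot\,|\,x)$ is $\omega$-smooth and attains its maximum, then $\delta_{n}(x)$ converges to the maximizer with the smallest value of $g$.
\end{itemize}

Part (ii) covers the Evans--Jang setting. Their proof uses the convergence of the cell ratios at the maximizer to the maximum of $RB$. That maximum is then $s_{x}$, and their separation condition gives the hypothesis of (ii). Here no prior density, Euclidean structure, continuity or boundedness is needed, and the losses do not involve $x$. Part (iii) removes uniqueness and separation. Even with infinitely many maximizers, the whole sequence of Bayes rules converges.

\head{Example 1.} \textit{Ties and unseparated maxima}

For two observations from the Cauchy location model, the likelihood has two maximizers whenever $|x_{1}-x_{2}|>2$, an event of positive probability. Next, let a frequency $\psi\geq0$ be estimated from two independent trials with success probabilities $\cos^{2}\psi$ and $\cos^{2}(\sqrt2\psi)$. After two successes the likelihood equals 1 only at $\psi=0$, but it comes arbitrarily close to 1 at positive multiples of $\pi$. The Evans--Jang theorem applies to neither case. Theorem 1(iii) applies to both.

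\head{Example 2.} \textit{The tilt cannot be omitted}

Let $\Pi$ be standard normal with density $\phi$, take the cells $[j\lambda_{n},(j+1)\lambda_{n})$, and use (\ref{ej}) with any fixed sequence $\eta_{n}$. For a likelihood $f$ with prior average $f_{B}$ on $B$, a Bayes rule maximizes $f_{B}\min(1,\Pi(B)/\eta_{n})$. We show that convergence fails for some $C^{\infty}$ likelihood with a unique maximizer.

Suppose $\eta_{n}\geq c\lambda_{n}$ infinitely often, for some $c>0$. Choose $z$ with $\phi\leq\min(c,\phi(1))/2$ on $[z-1,z+1]$. For large such $n$, the factor $\min(1,\Pi(B)/\eta_{n})$ of any cell in this interval is at most half that of $[0,\lambda_{n})$. So convergence fails for any $f$ with $2\leq f\leq3$ and unique maximizer $z$.

Otherwise $\eta_{n}/\lambda_{n}\to0$. Choose $n_{1}<n_{2}<\cdots$ so that $\lambda_{n_{k}}<1/4$ and $[k,k+1/2]$ contains a cell of mass at least $\eta_{n_{k}}$. Take a $C^{\infty}$ function $f\geq0$ that equals $1-\psi^{2}$ on $[-1/2,1/2]$, equals $1-\lambda_{n_{k}}^{2}/4$ on $[k,k+1/2]$, and is below 1 except at 0. At stage $n_{k}$, each cell in $[-1/2,1/2]$ has $f_{B}\leq1-e^{-1/32}\lambda_{n_{k}}^{2}/3<1-\lambda_{n_{k}}^{2}/4$. Hence $|\delta_{n_{k}}|\geq1/4$ for all $k$.\medskip

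The tilt also removes the level set condition of Bassett and Deride (2019) for $\omega$-smooth posterior densities. These include the density in their counterexample when $\omega$ is the logarithmic modulus above.

\head{Corollary 2.} Partition $R^{k}$ into congruent cubes of diameter $\lambda_{n}$, define $g$ by (\ref{rank}) with $S=R^{k}$, and take $\rho_{n},\epsilon_{n}$ as in Theorem 1. If the posterior has an $\omega$-smooth Lebesgue density that attains its maximum, then the Bayes rules for $I(a\notin B_{n}(\psi))\exp\{-\epsilon_{n}g_{n}(B_{n}(\psi))\}$ converge to a MAP estimate.

\section{Estimation from General Loss Functions: Necessary and Sufficient Conditions}

In this section a loss is any $L:\Psi\times\Psi\to[0,\infty]$ that is Borel in its first argument. It may depend on the prior in any way, and the value $\infty$ allows the set of actions to be restricted. Every bounded Borel $f\geq0$ with $\int f\,d\Pi>0$ is proportional to a likelihood, for instance that of a success in one Bernoulli trial. The corresponding posterior risk is proportional to
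\[
r_{L}(a;f)=\int L(\psi,a)f(\psi)\,\Pi(d\psi).
\]

It would be vacuous to ask only that \textit{some} Bayes rules converge, since for a nonatomic prior every rule is Bayes under $I(\psi\neq a)$. The losses must actually discriminate. Say that $L$ \textit{excludes} $F\subset\Psi$ at $f$ if
\[
\inf_{a\in F}r_{L}(a;f)>\inf_{a\in\Psi}r_{L}(a;f).
\]
A sequence $(L_{n})$ \textit{recovers} $f$ if $f$ has a maximizer $\hat\psi$ such that, for each $r>0$, $L_{n}$ excludes $\Psi\setminus N(\hat\psi,r)$ at $f$ for all large $n$. When the risks attain their infima on nonempty closed sets, this says exactly that every choice of Bayes actions converges to $\hat\psi$. That is the case for (\ref{ej}), for (\ref{loss}), and for all losses with finitely many actions.

Let $\Omega$ be a nonempty family of moduli. Let $\cF(\Omega)$ consist of the nonzero $f\geq0$ that attain their maximum and are $\omega$-smooth for some $\omega\in\Omega$. Let $\cF_{1}(\Omega)$ be the subclass with a unique maximizer. A \textit{majorant} of $\Omega$ is a modulus $\omega^{*}$ such that each $\omega\in\Omega$ satisfies $\omega(t)=O(\omega^{*}(t))$ as $t\to0$.

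\head{Theorem 3.} Let $\Pi$ be nonatomic.
\begin{itemize}
\item[(a)] Some sequence of losses recovers every $f\in\cF(\Omega)$ if and only if $\Psi$ is $\sigma$-compact and $\Omega$ has a majorant.
\item[(b)] Some sequence of losses recovers every $f\in\cF_{1}(\Omega)$ if and only if either the condition in (a) holds or $\Psi$ is compact.
\end{itemize}
In both cases, if any sequence succeeds then one of the form (\ref{loss}) does.\medskip

The family of all moduli has no majorant, as $\sqrt{\omega^{*}}$ is not $O(\omega^{*})$. So on $R$ no sequence of losses recovers all continuous likelihoods with a unique maximizer, although one sequence recovers all H\"{o}lder ones. An infinite-dimensional separable Banach space is not $\sigma$-compact. There, for example under a Gaussian prior with full support, no sequence recovers even all locally Lipschitz likelihoods with a unique maximizer.

The proof of necessity is a gliding hump argument. Its distant bumps are like those that Bassett and Deride (2019) use against the small-ball loss, but here they must defeat an arbitrary sequence of losses. For spaces that are not $\sigma$-compact we borrow the nested balls from the proof of Hurewicz's theorem (Kechris, 1995, Theorem 7.10). The need for a majorant is analogous to the observation of Bakushinskii (1984) that regularizing an ill-posed problem requires knowledge of the error level.

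\section{Estimation from Tilted Loss Functions: A Fixed Model}

Theorem 3 concerns losses that must serve all models. Both of its obstructions disappear when the ranking and the rates may be adapted to the model.

\head{Theorem 4.} For any model, prior and discretization there are $g,\eta_{n},\rho_{n},\epsilon_{n}$, not depending on $x$, with the following property. For $M$-almost every $x$ such that $s_{x}<\infty$ and $\cM(x)\neq\emptyset$, all Bayes rules for (\ref{loss}) converge at $x$ to the same LRSE. For every $x$ with $\cM(x)=\emptyset$, they have no cluster point.\medskip

So for bounded likelihoods, and outside a null set of data, these Bayes rules converge if and only if an LRSE exists. The likelihood need only be measurable, and $\Psi$ may be infinite-dimensional.

\section{Regions from Tilted Loss Functions}

For a function $Z$ on $\Psi$ and $0<\gamma<1$, let $R_{\gamma}(Z)=\{Z\geq c_{\gamma}(Z)\}$, where $c_{\gamma}(Z)=\sup\{c:\Pi(Z\geq c\,|\,x)\geq\gamma\}$. The choice $Z=RB(\cdot\,|\,x)$ gives the $\gamma$-relative surprise region. By (\ref{risk}), the choice $Z_{n}=u_{n}(B_{n}(\cdot))$ gives the $\gamma$-lowest posterior loss region of Bernardo (2005) for $L_{n}$. Evans and Jang (2011, Theorem 11) link such regions by an iterated limit in $\eta$ and $\lambda$. The losses used above for estimation do so in a single limit.

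\head{Theorem 5.} If $Z=RB(\cdot\,|\,x)$ has a continuous posterior distribution, then for any losses (\ref{loss}) we have $\Pi(R_{\gamma}(Z_{n})\,\Delta\,R_{\gamma}(Z)\,|\,x)\to0$.

\smallskip\noindent Proof: Write $P=\Pi(\cdot\,|\,x)$. By Lemma A1 in the Appendix and $P\ll\Pi$, we have $Z_{n}\to Z$ in $P$-probability. Hence $P(\{Z_{n}\geq c\}\Delta\{Z\geq c\})\to0$ for each $c$. For small $\alpha>0$ choose $c_{-}<c_{+}$ with $P(Z\geq c_{\mp})=\gamma\pm\alpha$. For large $n$, both $c_{\gamma}(Z_{n})$ and $c_{\gamma}(Z)$ lie in $[c_{-},c_{+}]$. The set $R_{\gamma}(Z_{n})\Delta R_{\gamma}(Z)$ is then covered by $\{c_{-}\leq Z<c_{+}\}$ and the two sets $\{Z_{n}\geq c_{\pm}\}\Delta\{Z\geq c_{\pm}\}$. So its probability is at most $2\alpha+o(1)$.

\section{Conclusions}

Neither uniqueness nor separation is needed for the LRSE, and in particular the MLE, to be a limit of Bayes rules for prior-based losses. For a nonatomic prior, one sequence of losses serves a whole smoothness class exactly when the space is $\sigma$-compact and the class has a common modulus. In this sense the tilted losses achieve everything that any losses can. For a given model they succeed at almost all data for which a finite essential maximum is attained. When there are ties, the limit depends on the ranking, which is an additional choice. A unique LRSE is obtained as the limit whichever admissible choice is made.

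\section*{Appendix}

In Lemmas A1 and A2, $x$ is fixed and $\rho_{n},\epsilon_{n}$ are arbitrary positive null sequences. Write $f=RB(\cdot\,|\,x)$, $s=s_{x}$ and $f_{B}=\Pi(B\,|\,x)/\Pi(B)$, so that
\begin{equation}
u_{n}(B)\leq f_{B}\leq s_{x}(B). \label{basic}
\end{equation}
Let $Z_{n}(\psi)=u_{n}(B_{n}(\psi))$ and $Y_{n}(\psi)=f_{B_{n}(\psi)}I(B_{n}(\psi)\text{ is heavy})$.

\head{Lemma A1.} Both $Y_{n}$ and $Z_{n}$ converge to $f$ in $\Pi$-probability. Hence $\liminf_{n}\sup_{A}Y_{n}\geq s_{x}(A)$ for every nonempty open $A$, and likewise for $Z_{n}$.

\smallskip\noindent Proof: Conditional expectation $E_{n}$ given the $n$th partition is a contraction of $L^{1}(\Pi)$. For bounded Lipschitz $h$ we have $E_{n}h\to h$ uniformly, and such $h$ are dense in $L^{1}(\Pi)$. So $E_{n}f\to f$ in $L^{1}(\Pi)$, and (H1) gives $Y_{n}\to f$ in probability. Since $g_{n}(B_{n}(\psi))\leq g(\psi)<\infty$ a.e., we have $e^{-\epsilon_{n}g}Y_{n}\leq Z_{n}\leq E_{n}f$, and so $Z_{n}\to f$ in probability. The last claim follows because $A\cap\{f>c\}$ has positive mass for every $c<s_{x}(A)$.\medskip

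Suppose $s_{x}<\infty$ and $\cM(x)$ meets $\{g<\infty\}$. As $\cM(x)$ is closed and $g$ is a ranking, $g$ has a unique minimizer $\hat\psi(x)$ on $\cM(x)$. In this case define
\[
D_{n}(x,\rho)=s_{x}-\max\{f_{B}:B\text{ heavy},\ d(\hat\psi(x),B)\leq\rho\}\geq0,
\]
with $\max\emptyset=0$. There are only finitely many heavy cells.

\head{Lemma A2.} Parts (i) and (ii) of Theorem 1 hold for all losses (\ref{loss}). Moreover, if $\hat\psi(x)$ is defined and $D_{n}(x,\rho_{n})=o(\epsilon_{n})$, then $\delta_{n}(x)\to\hat\psi(x)$.

\smallskip\noindent Proof: Let $A_{n}=B_{n}(\delta_{n}(x))$. This cell maximizes $u_{n}$, so Lemma A1 and (\ref{basic}) give $f_{A_{n}}\to s$, also when $s=\infty$. If $\zeta$ is a cluster point of $\delta_{n}(x)$ and $r>0$, then $A_{n}\subset N(\zeta,r)$ infinitely often. Thus $s_{x}(N(\zeta,r))=s$, which proves (i). In (ii), $f_{A_{n}}>s_{x}(\Psi\setminus N(\hat\psi,r))$ for large $n$. Then $A_{n}$ meets $N(\hat\psi,r)$ and $d(\delta_{n}(x),\hat\psi)\leq r+\lambda_{n}$.

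For the last claim put $\hat\psi=\hat\psi(x)$ and $D_{n}=D_{n}(x,\rho_{n})$. For large $n$ there is a heavy cell $B$ with $f_{B}=s-D_{n}>0$ and $g_{n}(B)\leq g(\hat\psi)$. Therefore
\begin{equation}
se^{-\epsilon_{n}g_{n}(A_{n})}\geq u_{n}(A_{n})\geq u_{n}(B)\geq(s-D_{n})e^{-\epsilon_{n}g(\hat\psi)}. \label{key}
\end{equation}
Taking logarithms,
\[
g_{n}(A_{n})\leq g(\hat\psi)-\epsilon_{n}^{-1}\log(1-D_{n}/s)=g(\hat\psi)+o(1).
\]
So there are points $\zeta_{n}$ with $d(\zeta_{n},\delta_{n}(x))\leq\rho_{n}+\lambda_{n}$ and $\limsup g(\zeta_{n})\leq g(\hat\psi)$. For each $t>g(\hat\psi)$ they eventually lie in the compact set $\{g\leq t\}$. Any cluster point $\zeta$ thus has $g(\zeta)\leq g(\hat\psi)$, and $\zeta\in\cM(x)$ by (i). Hence $\zeta=\hat\psi$. It follows that $\zeta_{n}\to\hat\psi$ and $\delta_{n}(x)\to\hat\psi$.

\head{Proof of Theorem 1}: Only (iii) remains. Here $g$ is finite everywhere, so $\hat\psi=\hat\psi(x)$ is defined, and $f(\hat\psi)=s$. For $n\geq g(\hat\psi)$, (H2) gives a heavy cell $B$ with $d(\hat\psi,B)\leq\lambda_{n}$. All its points are within $2\lambda_{n}$ of $\hat\psi$, and $\omega(2\lambda_{n})\leq2\omega(\lambda_{n})$. So $D_{n}(x,\lambda_{n})=O(\omega(\lambda_{n}))=O(\epsilon_{n}^{2})$ and Lemma A2 applies.

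\head{Proof of Corollary 2}: Let $p$ be the density, $s$ its maximum, $\hat\psi$ the mode with smallest $g$, and $p_{B}$ the Lebesgue average on $B$. As the cubes have equal volume, the Bayes cell $A_{n}$ maximizes $u_{n}(B)=e^{-\epsilon_{n}g_{n}(B)}p_{B}$. Comparison with $B=B_{n}(\hat\psi)$ gives (\ref{key}) with $D_{n}=O(\epsilon_{n}^{2})$. In particular $p_{A_{n}}\to s$, so by continuity every cluster point of the Bayes rules is a mode. The argument following (\ref{key}) now applies unchanged.\medskip

The proof of Theorem 3 uses two more lemmas. The first says that an exclusion survives a small \textit{increase} of the likelihood. Using only increases is what allows the losses to be arbitrary.

\head{Lemma A3.} Suppose $(L_{n})$ recovers $f\geq1$, that $f$ has a unique maximizer, and that the closed set $F$ does not contain it. For every $k$ there are $n\geq k$ and a finite measure $\nu\ll\Pi$ such that $L_{n}$ excludes $F$ at every bounded Borel $h\geq f$ with $\int(h-f)\,d\nu\leq1$.

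\smallskip\noindent Proof: Choose $n\geq k$, an action $a$ and $c>0$ with $r_{L_{n}}(a;f)+c<\inf_{F}r_{L_{n}}(\cdot\,;f)$. Let $d\nu=c^{-1}L_{n}(\cdot,a)\,d\Pi$, which is finite since $f\geq1$. Then
\[
r_{L_{n}}(a;h)\leq r_{L_{n}}(a;f)+c<\inf_{F}r_{L_{n}}(\cdot\,;f)\leq\inf_{F}r_{L_{n}}(\cdot\,;h).
\]

\head{Lemma A4.} Let $G_{k}=\{2^{-m}:m\geq k\}$, and let $w(e_{1},\ldots,e_{k})>0$ be given for all $k\geq1$ and all $(e_{1},\ldots,e_{k})\in G_{1}\times\cdots\times G_{k}$. If $\Omega$ has no majorant, then there are $\omega\in\Omega$ and a decreasing sequence $e_{k}\in G_{k}$ with $\omega(w(e_{1},\ldots,e_{k}))\geq2^{k}e_{k}$ for all $k$.

\smallskip\noindent Proof: There are countably many strings $\sigma=(e_{1},\ldots,e_{k-1})$, including the empty one. By diagonalization choose positive $v_{m}$ decreasing to 0 such that, for each $\sigma$, $v_{m}\leq w(\sigma,2^{-m})$ for all large $m$. The function $\omega^{*}(t)=\sum_{m\geq1}2^{-m}\min(1,t/v_{m})$ is a modulus, so some $\omega\in\Omega$ is not $O(\omega^{*})$. For $v_{m+1}\leq t\leq v_{m}$ we have $\omega(t)/\omega^{*}(t)\leq2^{m+1}\omega(v_{m})$. Hence $\limsup_{m}2^{m}\omega(w(\sigma,2^{-m}))=\infty$ for every $\sigma$, and the $e_{k}$ can be chosen one after another.

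\head{Proof of Theorem 3}: Sufficiency follows from Theorem 1(iii) applied to a majorant, and from Theorem 1(ii), since a unique maximum of a continuous function on a compact space is separated. For necessity it is enough to prove three claims.
\begin{itemize}
\item[(A)] If $\Psi$ is not $\sigma$-compact, no sequence recovers all of $\cF_{1}(\Omega)$.
\item[(B)] If $\Psi$ is not compact and $\Omega$ has no majorant, no sequence recovers all of $\cF_{1}(\Omega)$.
\item[(C)] If $\Omega$ has no majorant, no sequence recovers all of $\cF(\Omega)$.
\end{itemize}
In each case suppose that $(L_{n})$ does. It then recovers every Lipschitz $f\geq1$ with a unique maximizer. Let $\tau_{z,w}=(1-d(\cdot,z)/w)_{+}$. For any modulus $\omega$, concavity and monotonicity give
\begin{equation}
|\tau_{z,w}(a)-\tau_{z,w}(a')|\leq\min(1,d(a,a')/w)\leq\omega(d(a,a'))/\omega(w). \label{tent}
\end{equation}

\textit{A construction for (A) and (B).} Fix $y\in\Psi$. Since $\Psi$ is not compact, there are distinct points $z_{i}\neq y$ with no cluster point. Choose $R\in(0,1]$ with $d(y,z_{i})\geq2R$ for all $i$, and let $F=\{\psi:d(\psi,y)\leq R\}$. Choose $0<r_{i}\leq\min(R,1/i)$ so that the balls $W_{i}=N(z_{i},r_{i})$ are disjoint. They miss $F$ and form a locally finite family.

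Start from $f_{0}=1$. Step $k\geq1$ has three parts, in which finite measures $\nu_{j}\ll\Pi$, $j<k$, are available from earlier steps.
\begin{enumerate}
\item Select $e_{k}\in(0,2^{-k}]$ and put $H_{k}=e_{1}+\cdots+e_{k}$.
\item Take the first unused index $i=i_{k}$ with $\nu_{j}(W_{i})\leq2^{-k-1}$ for all $j<k$. It exists because the $W_{i}$ are disjoint. Put $h_{k}=f_{k-1}+H_{k}\tau_{z_{i},r_{i}}$. We have $f_{k-1}\leq1+H_{k-1}$, where $H_{0}=0$, and $f_{k-1}=1$ on $W_{i}$. So the Lipschitz function $h_{k}$ has the unique maximizer $z_{i}\notin F$. Apply Lemma A3 to $h_{k}$ and $F$ to get $n_{k}\geq k$ and $\nu_{k}$.
\item Select a ball $V_{k}\subset F$ with $\nu_{j}(V_{k})\leq2^{-k-1}$ for all $j\leq k$, and a Lipschitz $b_{k}$ with $0\leq b_{k}\leq e_{k}$ that vanishes off $V_{k}$. Put $f_{k}=h_{k}+b_{k}$.
\end{enumerate}
The increasing limit $f$ of the $f_{k}$ satisfies $h_{j}\leq f\leq2$ and
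\[
\int(f-h_{j})\,d\nu_{j}\leq\sum_{k\geq j}\nu_{j}(V_{k})+\sum_{k>j}\nu_{j}(W_{i_{k}})\leq1.
\]
So $L_{n_{j}}$ excludes $F$ at $f$ for every $j$. We will make the selections so that
\begin{itemize}
\item[($*$)] $b=\sum_{k}b_{k}$ is $\omega$-smooth for some $\omega\in\Omega$, and $b$ equals $H=\sum_{k}e_{k}$ at exactly one point $y^{*}$, which satisfies $d(y,y^{*})\leq R/2$.
\end{itemize}
Given ($*$), $f$ is $\omega$-smooth because $f-b$ is locally Lipschitz. Its unique maximizer is $y^{*}$ because $H_{k}<H$ for all $k$. Thus $f\in\cF_{1}(\Omega)$, and for large $j$ the loss $L_{n_{j}}$ also excludes $\Psi\setminus N(y^{*},R/2)$ at $f$. This set and $F$ cover $\Psi$. No loss can exclude two sets that cover $\Psi$, so we have a contradiction.

\smallskip\textit{The selections for (A).} Here $\Psi$ is complete. Let $Q$ be the set of points with no neighborhood contained in a $\sigma$-compact set. By separability, $\Psi\setminus Q$ is contained in a $\sigma$-compact set, so $Q\neq\emptyset$. For $q\in Q$ and $r>0$, the set $Q\cap N(q,r)$ is not totally bounded. Otherwise its closure would be compact, and $N(q,r)$ would lie in a $\sigma$-compact set.

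Take $y=y_{0}\in Q$ and $e_{0}=R/2$. In part 1, choose $0<e_{k}\leq e_{k-1}/8$ so that $Q\cap N(y_{k-1},e_{k-1}/2)$ contains infinitely many points at mutual distances at least $4e_{k}$. The open balls of radius $2e_{k}$ about these points are disjoint. So in part 3 one of them, $V_{k}=N(y_{k},2e_{k})$, has the required small measures. It satisfies
\begin{equation}
V_{k}\subset N(y_{k-1},3e_{k-1}/4)\subset F. \label{nest}
\end{equation}
Put $b_{k}=\min(e_{k},(2e_{k}-d(\cdot,y_{k}))_{+})$. The sets $\{b_{k}=e_{k}\}=\{d(\cdot,y_{k})\leq e_{k}\}$ are closed and nested, with diameters tending to 0. They meet in a single point $y^{*}$, and $d(y,y^{*})\leq R/2$.

It remains to see that $b$ is Lipschitz. Given $a,a'$ with $b(a)\neq b(a')$, let $k$ be the first index at which $b_{k}$ differs at these points, say $b_{k}(a)<b_{k}(a')$. Then $d(a,y_{k})>e_{k}$, so $b_{j}(a)=0$ for $j>k$ by (\ref{nest}). If $a'\notin V_{k+1}$, then $|b(a')-b(a)|=b_{k}(a')-b_{k}(a)\leq d(a,a')$. If $a'\in V_{k+1}$, then $d(a,a')\geq e_{k}/4$ and $|b(a')-b(a)|\leq\sum_{j\geq k}e_{j}\leq8d(a,a')$. This proves ($*$).

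\smallskip\textit{The selections for (B).} Take $e_{k}\in G_{k}$, $V_{k}=N(y,w_{k})$ and $b_{k}=e_{k}\tau_{y,w_{k}}$. A suitable $w_{k}\in(0,R]$ exists because $\nu_{j}(\{y\})=0$. By recursion on $k$, fix the choices of $n_{k},\nu_{k},w_{k}$ for every string $(e_{1},\ldots,e_{k})$. This defines $w_{k}=w(e_{1},\ldots,e_{k})$. Now use the $\omega$ and $(e_{k})$ supplied by Lemma A4. By (\ref{tent}),
\[
|b(a)-b(a')|\leq\omega(d(a,a'))\sum_{k}e_{k}/\omega(w_{k})\leq\omega(d(a,a')).
\]
So ($*$) holds with $y^{*}=y$.

\smallskip\textit{Proof of (C).} Take distinct points $y_{0},y_{1}$ and extend the notation by $y_{k+2}=y_{k}$. Put $R=d(y_{0},y_{1})/3$ and $F_{k}=\Psi\setminus N(y_{k},R)$. Start from $f_{0}=1$, $e_{0}=0$ and $w_{0}=R$. Given $e_{k}\in G_{k}$, let
\[
f_{k}=f_{k-1}+(e_{k-1}+e_{k})\tau_{y_{k},w_{k-1}}.
\]
All widths will be at most $R$, so tents with different centers have disjoint supports. With $H_{k}$ as before, $f_{k}(y_{k})=1+H_{k}$ and $f_{k}(y_{k+1})=1+H_{k-1}$, and $y_{k}$ is the unique maximizer of $f_{k}$. Apply Lemma A3 to $f_{k}$ and $F_{k}$ to get $n_{k}\geq k$ and $\nu_{k}$. Then choose $w_{k}\in(0,R]$ with $\nu_{j}(N(y_{k+1},w_{k}))\leq2^{-k}$ for all $j\leq k$.

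As in (B), fix these choices for all strings and then take $\omega$ and $(e_{k})$ from Lemma A4. Since $\sum_{k\geq1}(e_{k}+e_{k+1})/\omega(w_{k})\leq2$, the limit $f$ of the $f_{k}$ is $\omega$-smooth by (\ref{tent}). It attains its maximum at $y_{0}$ and $y_{1}$ and nowhere else, so $f\in\cF(\Omega)$. Also $\int(f-f_{j})\,d\nu_{j}\leq\sum_{k\geq j}2^{-k}\leq1$, so $L_{n_{j}}$ excludes $F_{j}$ at $f$. Thus each of $F_{0},F_{1}$ is excluded for infinitely many $n$. Recovery of $f$ would exclude one of them for all large $n$. As $F_{0}\cup F_{1}=\Psi$, this is a contradiction.

\head{Proof of Theorem 4}: We use the projection and selection theorems (Castaing and Valadier, 1977, Theorems III.22 and III.23). They state that a product-measurable subset of the product of a complete probability space and a Polish space has a measurable projection on the first factor, and contains the graph of a measurable function defined on that projection. They apply here after completing $M$, since $\Psi$ is a Borel subset of its completion.

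For Borel $A$ and $c\geq0$, we have $s_{x}(A)>c$ exactly when $\Pi(A\cap\{RB(\cdot\,|\,x)>c\})>0$. So $s_{x}(A)$ is measurable in $x$. Letting $U$ run through a countable base of $\Psi$, we see that
\[
\Gamma=\{(x,\psi):s_{x}<\infty,\ \psi\in\cM(x)\}=\{s_{x}<\infty\}\cap\bigcap_{U}\{\psi\notin U\text{ or }s_{x}(U)=s_{x}\}
\]
is product-measurable. Let $\mathcal{X}_{0}$ be its projection and $\xi:\mathcal{X}_{0}\to\Psi$ a measurable selection. The image of $M|_{\mathcal{X}_{0}}$ under $\xi$ is a finite Borel measure, so some $\sigma$-compact $S$ carries both it and $\Pi$. Define $g$ by (\ref{rank}) and choose $\eta_{n}$ to satisfy (H1) and (H2).

The point $\hat\psi(x)$ is now defined for almost every $x\in\mathcal{X}_{0}$. The set $\{x:g(\hat\psi(x))\leq t\}$ is the projection of $\Gamma\cap\{(x,\psi):g(\psi)\leq t\}$. So $g(\hat\psi(x))$ is measurable, and hence so are $\hat\psi(x)=\varphi(g(\hat\psi(x)))$ and $D_{n}(x,\rho)$.

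For each $j$, Lemma A1 applied to $Y_{n}$ and $A=N(\hat\psi(x),1/j)$ gives $D_{n}(x,1/j)\to0$ as $n\to\infty$. We can therefore choose $n_{1}<n_{2}<\cdots$ with
\[
M\Big(x\in\mathcal{X}_{0}:\sup_{n\geq n_{j}}D_{n}(x,1/j)>j^{-2}\Big)\leq2^{-j}.
\]
Put $\rho_{n}=\epsilon_{n}=1/j$ for $n_{j}\leq n<n_{j+1}$, and $\rho_{n}=\epsilon_{n}=1$ for $n<n_{1}$. By the Borel--Cantelli lemma, for almost every $x\in\mathcal{X}_{0}$ we have $D_{n}(x,\rho_{n})\leq\epsilon_{n}^{2}$ for all large $n$. Lemma A2 then gives $\delta_{n}(x)\to\hat\psi(x)$. The same lemma shows that there is no cluster point when $\cM(x)=\emptyset$.

\section*{References}

\begin{description}
\item Bakushinskii, A.B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. USSR Comput. Math. Math. Phys., 24(4), 181--182.

\item Bassett, R. and Deride, J. (2019). Maximum a posteriori estimators as a limit of Bayes estimators. Math. Program., 174, 129--144.

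\item Bernardo, J.M. (2005). Intrinsic credible regions: an objective Bayesian approach to interval estimation. Test, 14, 317--384.

\item Castaing, C. and Valadier, M. (1977). Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics 580. Springer, Berlin.

\item Dimitriadis, T., Patton, A.J. and Schmidt, P.W. (2019). Testing forecast rationality for measures of central tendency. arXiv:1910.12545.

\item Evans, M. (1997). Bayesian inference procedures derived via the concept of relative surprise. Comm. Statist. Theory Methods, 26, 1125--1143.

\item Evans, M. and Jang, G.H. (2011). Inferences from prior-based loss functions. arXiv:1104.3258.

\item Evans, M. and Jang, G.H. (2024). Relative belief inferences from decision theory. arXiv:2406.08732.

\item Gneiting, T. (2011). Making and evaluating point forecasts. J. Amer. Statist. Assoc., 106, 746--762.

\item Heinrich, C. (2014). The mode functional is not elicitable. Biometrika, 101, 245--251.

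\item Kechris, A.S. (1995). Classical Descriptive Set Theory. Springer, New York.

\item Klebanov, I., Lambley, H. and Sullivan, T.J. (2023). Classification of small-ball modes and maximum a posteriori estimators in metric spaces. arXiv:2306.16278.

\item Tikhonov, A.N. (1966). On the stability of the functional optimization problem. USSR Comput. Math. Math. Phys., 6(4), 28--33.
\end{description}

\end{document}
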